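# Feature Learning from Arbitrary Inputs: Matching the Best Dictionary and Advantage over Fixed Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks learn useful features from unlabeled inputs, and sparse coding is a standard model of the structure they exploit. Most guarantees in this model require patterns that occur almost independently or that correlate with a label. We remove these requirements. The input is an arbitrary bounded signal plus Gaussian noise. We prove that a deep network, trained layer by layer with stochastic gradient descent on noisy unlabeled inputs, recovers the signal with error within a constant factor of an $\ell_q$ sparse approximation bound for the best dictionary. Training takes polynomial time for fixed $q>1$, and $q$ can be arbitrarily close to 1. The dictionary may be overcomplete, coherent and unidentifiable. For orthonormal dictionaries, the rate is minimax optimal even among estimators that are given the dictionary. In contrast, linear models can need $d^{\Omega(\log d)}$ fixed features to recover any constant fraction of the signal. Finally, in the classification model of Shi, Wei and Liang with noise of order $1/\sqrt{\log d}$, features trained on unlabeled inputs give a polynomial-time learner, while learners that use only label correlations need $\exp(d^{\Omega(1)})$ resources.

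## 1 Introduction

Models trained only to reconstruct their inputs learn features that resemble the patterns composing those inputs (Olshausen & Field, 1997). Inspection of trained denoisers suggests a mechanism: they project each input onto a low-dimensional subspace adapted to it (Mohan et al., 2020; Kadkhodaie et al., 2024). The patterns in real data are strongly dependent, and this does not appear to obstruct learning.

Shi et al. (2022) asked how features emerge from inputs under gradient descent, and whether learning them from inputs is necessary. They modeled inputs by a dictionary of patterns and proved that a two-layer network finds the sum of the class relevant ones. Their analysis is driven by correlations with the label, and it requires low noise and a nearly orthonormal dictionary. The theory for unlabeled data mostly aims to recover the dictionary, and therefore restricts the dependence between patterns. Two questions remain: *Can gradient descent exploit a hidden dictionary from the inputs alone, however the patterns are distributed? Can fixed features or label correlations do the same?*

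Recovering the dictionary cannot answer the first question. In general the dictionary is not identifiable, and finding an optimal one is NP-hard (Tillmann, 2015). We instead ask the network to extract the signal from a new noisy input, and compare its error with a sparse approximation bound for the best dictionary.

We obtain three results. First, a network trained by stochastic gradient descent (SGD) meets this bound up to an absolute constant, for **every** bounded signal distribution (Theorem 1). To our knowledge, this is the first polynomial-time method that attains known-basis minimax denoising rates in an arbitrary unknown basis, with no assumption on the dependence between coefficients. It applies up to linear sparsity. Second, no linear model on polynomially many fixed features comes close, whatever the size of its weights (Theorem 3). Third, in a noisier version of the classification problem of Shi et al., label correlations are insufficient while features learned from the inputs succeed (Theorem 4).

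These results support a principle: *sparsity in a well-conditioned dictionary is by itself enough structure for efficient feature learning.* Our network is designed for the analysis. It thresholds eigenvalues rather than coordinates, it is trained one layer at a time, and its size is a large polynomial. We make no claim about standard architectures trained end to end.

## 2 Related Work

**Feature Learning from Input Structure.** Daniely & Malach (2020), Allen-Zhu & Li (2021) and Shi et al. (2022; 2023) analyze supervised feature learning on structured inputs. Recent work treats clustered features (Cornacchia & Massoulié, 2026), random hierarchies (Ren et al., 2026) and hierarchies of observed labels (Daniely, 2026). Barzilai (2026) gives a distribution-free separation between learned and fixed features. All of these use labels. Koehler & Risteski (2019) separate ReLU networks from polynomials in approximation power on sparse coding data. Our lower bound covers arbitrary features, using a dimension argument of the kind in Kamath et al. (2020).

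**Dictionary Learning.** Polynomial-time recovery is known for random supports (Spielman et al., 2012; Arora et al., 2015; Sun et al., 2017) and under moment conditions that limit dependence (Barak et al., 2015; Ma et al., 2016). Awasthi & Vijayaraghavan (2018) allow arbitrary supports for most samples, but need random values and some random supports. For dependent binary patterns, Jaffe et al. (2018) need nondegeneracy conditions and, in general, exponential time. Kueng & Tropp (2021) factor binary matrices under an identifiability condition.

The closest works make no generative assumption. Hazan & Ma (2016) compress groups of samples using sum-of-squares relaxations. Bhaskara & Tai (2019) approximately factor a given data matrix, inflating the sparsity and the dictionary size by factors that grow with the sparsity. Neither gives a rate-optimal estimator for a new noisy input.

**Techniques.** We borrow the splitting of one noisy input into two independent copies (Pang et al., 2021), Gaussian conditioning (Bolthausen, 2014), and the duality argument for orthogonal greedy approximation (Barron et al., 2008). The new step replaces the search for a good pattern by a convex search for a matrix-valued function of the residual. Theorem 4 also uses polynomials that vanish on the data (Livni et al., 2013), semidefinite relaxations built from samples (Cifuentes & Parrilo, 2017), and nearly orthogonal hidden subspaces (Diakonikolas et al., 2017).

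## 3 Problem Setup

An input is
$$x=v+\zeta\in\mathbb R^d,\qquad \zeta\sim\mathcal N(0,I),$$
where the signal $v$ is independent of $\zeta$ and $\|v\|\le R$ for a known $R\ge1$. Nothing else is assumed about $v$. Any known noise level reduces to this one by scaling. The learner sees independent copies of $x$ and never sees $v$.

A *dictionary* is a matrix $M\in\mathbb R^{d\times D}$ with unit columns $M_j$, called patterns. The number $D$ is arbitrary. Put $\kappa=\|M\|_{\rm op}^2$, so that $\max(1,D/d)\le\kappa\le D$. A *code* is any random vector $\phi\in\mathbb R^D$ jointly distributed with $v$. For an even integer $p\ge4$ and $q=p/(p-1)$, our benchmark is
$$\mathrm{OPT}_q=\inf_{M,\ \phi,\ \lambda\ge\sqrt{8p}}\Big\{\mathbb E\|v-M\phi\|^2+\kappa^{q-1}\lambda^{2-q}\,\mathbb E\|\phi\|_q^q+d\lambda^2e^{-\lambda^2/16}\Big\}.\tag{1}$$
The three terms measure the approximation error, the cost of estimating the code with threshold $\lambda$, and the noise that passes this threshold.

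*Example 1.* The signal is compressible in an unknown orthonormal basis. Then $\kappa=1$, and the coefficients may have any joint law.

*Example 2.* The signal is a sum of patterns of a common amplitude, as in Shi et al. (2022), but the set of patterns present has an arbitrary distribution.

We write $H_+$ for the positive part of a symmetric matrix $H$. Unmarked norms are Euclidean or Frobenius. Running times count real arithmetic operations, random draws and eigendecompositions.

### 3.1 Neural Network Learning

**Networks.** The network draws $g\sim\mathcal N(0,I)$ and forms $x'=x+g$ and $x''=x-g$. It maintains an orthogonal projector $\Pi_t$, starting from $\Pi_0=0$. Write $Q_t=I-\Pi_t$, and let
$$\psi(u)=\big(1,u^{\otimes(p-2)}\big)\,\mathbb 1[\|u\|\le\rho].$$
The weights of layer $t$ form a linear map $W_t$ from $\mathbb R^{1+d^{p-2}}$ to symmetric $d\times d$ matrices, with $\|W_t\|\le d$. The layer computes
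$$u=x'-\Pi_{t-1}x'',\qquad H=Q_{t-1}\,W_t(\psi(u))\,Q_{t-1},\qquad \Pi_t=\Pi_{t-1}+P_t.\tag{2}$$
Here $P_t$ projects onto the eigenvectors of $H$ with eigenvalue greater than an independent random threshold $b_t\sim\mathrm{Unif}(0,\Lambda)$. Since $b_t>0$, the range of $P_t$ lies in that of $Q_{t-1}$, so $\Pi_t$ is a projector. The output after $T$ layers is $\Psi(x)=\Pi_Tx''$.

**Loss Function.** Layer $t$ is trained with the loss
$$\ell(W_t)=\alpha\operatorname{tr}H_+-\langle H,\ x''x''^\top-2I\rangle.\tag{3}$$
This loss rewards signal energy and charges a price $\alpha$ for dimension. It is convex in $W_t$, because $\operatorname{tr}H_+=\max_{0\preceq P\preceq I}\langle P,H\rangle$.

**Training Process.** The layers form stages $i=J,J-1,\dots,0$, each with $T_0$ layers. Stage $i$ uses $\alpha=2^i$. Layers are trained in order, with earlier layers frozen. Each starts at zero, takes $n$ projected SGD steps on fresh inputs, and keeps the average iterate. Appendix A.1 sets $\rho,\Lambda,J,T_0,n$ and the step size as functions of $(d,R,p,\epsilon)$ alone.

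## 4 Main Results

**Provable Guarantee for Neural Networks.**

**Theorem 1.** *Let $p\ge4$ be even, $q=p/(p-1)$ and $\epsilon\in(0,1)$. Training and evaluating the network take $(pdR/\epsilon)^{O(p)}$ operations and unlabeled inputs. For every distribution of $v$ with $\|v\|\le R$,*
$$\mathbb E\|\Psi(x)-v\|^2\le256\,\mathrm{OPT}_q+23\,\epsilon.$$
*The expectation is over training, a new input and the network's randomness.*

One training run competes with all dictionaries, codes and thresholds at once.

**Corollary 2.** *The following bounds on $\mathbb E\|\Psi(x)-v\|^2$ hold up to an additive $O(\epsilon)$.*

*(a) Fix $q_0\in(1,2)$. Suppose some orthonormal basis $M$ satisfies $\mathbb E\|M^\top v\|_{q_0}^{q_0}\le\eta d$, where $0<\eta\le1/2$. Then polynomial-time training gives error $O_{q_0}\big(d\eta\,(\ln\frac1\eta)^{1-q_0/2}\big)$.*

*(b) Let $v=M\phi$, where $\phi\in\{0,a\}^D$ has any distribution with $s\in(0,d/2]$ nonzero entries on average. If $a\ge C\kappa^{1/(p-2)}\sqrt{p+\ln(d/s)}$ for a suitable absolute constant $C$, the error is at most $0.01\,a^2s$.*

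*(c) Given $D$, quasipolynomial-time training gives error at most*
$$512\inf_{M,\phi}\mathbb E\big[\|v-M\phi\|^2+\lambda\|\phi\|_1\big],\qquad\lambda=O\big(\sqrt{\ln(2dDR/\epsilon)}\big),$$
*where $M$ ranges over all dictionaries with $D$ patterns.*

Part (a) is optimal up to a constant. Donoho & Johnstone (1994) show that, for a scalar $c$ observed in standard Gaussian noise, the largest Bayes risk over priors with $\mathbb E|c|^{q_0}\le\eta$ is $(1+o(1))\,\eta(2\ln\frac1\eta)^{1-q_0/2}$ as $\eta\to0$. Three-point priors attain this rate. Their products give a lower bound of $d$ times that value, even when the basis and the prior are known.

Part (c) has the form of the usual oracle inequality for the Lasso with a known dictionary. We do not know whether it can be achieved in polynomial time. Our proof also does not give the faster known-basis rates for $q_0<1$.

**Lower Bound for Fixed Features.** The next result allows arbitrary features and arbitrary weights.

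**Theorem 3.** *For every $K\ge1$ there is $c>0$ such that the following holds for large $d$. Let $D=\lfloor d/2\rfloor$ and $a=K\sqrt{\ln d}$. Let the $\phi_j$ be independent, equal to $a$ with probability $d^{-1/4}$ and to $0$ otherwise. For every measurable $\Phi:\mathbb R^d\to\mathbb R^N$ with $N\le d^{c\ln d}$, there is an $M$ with orthonormal columns such that $v=M\phi$ satisfies*
$$\inf_{W\in\mathbb R^{d\times N}}\mathbb E\|W\Phi(x)-v\|^2\ge(1-8d^{-1/8})\,\mathbb E\|v\|^2.$$

For large $K$, Corollary 2(b) with $p=4$ recovers about 99% of the signal energy on the same distributions in polynomial time.

**Lower Bound for Learning from Labels Alone.** We now return to the classification problem of Shi et al. (2022), with noise. Let $x=M\phi+\sigma\zeta$, where $M$ has orthonormal columns and $\phi\in\{0,1\}^D$. For an unknown set $A$ of $k$ patterns, the label $y\in\{\pm1\}$ is an unknown function of $\sum_{j\in A}\phi_j$. The family $\mathcal F$ consists of all such distributions with the following properties:

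- $\mathbb Ey=0$.
- $\mathbb E[y\phi_j]=\gamma>0$ for every $j\in A$.
- The patterns outside $A$ are jointly independent of those in $A$.

The parameters $\sigma$ and $\gamma$ are known. A *correlational learner* accesses the distribution only by choosing functions $f:\mathbb R^d\to[-1,1]$ and receiving $\mathbb E[yf(x)]$ with adversarial error at most $\tau$. Hinge-loss gradients are correlations of this form, up to scaling, as long as all margins are below one. This is the regime in which Shi et al. analyze feature learning.

**Theorem 4.** *There are absolute constants $c,C>0$ such that:*

*(a) If $\epsilon\in(0,1)$ and $\sigma\le c/\sqrt{\ln(d/(\gamma\epsilon))}$, then a feature map trained on unlabeled inputs, followed by a supervised classifier, has expected error at most $\epsilon$ on every member of $\mathcal F$. The total time is $\mathrm{poly}(d,1/\gamma,1/\epsilon)$.*

*Now let $\gamma=1/4$, $0<\sigma\le1/2$, $k\ge3$ odd and $d\ge Ck/\sigma^{10}$. Suppose $\beta:=9\sqrt k\,e^{-\sigma^2k/2}/\sigma\le1/100$.*

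*(b) Every correlational learner making at most $\tau^2/\beta$ queries has, on some member of $\mathcal F$, error at least $1/5$ with probability at least $1/2$.*

*(c) On some member of $\mathcal F$, every two-layer network $\sum_ia_ih_i(\langle w_i,x\rangle)$ with $|h_i|\le1$ has hinge loss at least $(1-\|a\|_1\sqrt\beta)/2$.*

Take $\epsilon$ constant, $k\approx\sqrt d$, and $\sigma$ a small multiple of $1/\sqrt{\ln d}$. Then all three parts apply, with $\beta=\exp(-\Omega(\sqrt d/\ln d))$. The analysis of Shi et al. requires polynomially small noise, and part (c) shows that two-layer networks of polynomial total weight cannot reach the present level.

The label depends on an exact count, so part (a) uses a different feature map from Theorem 1, specialized to binary patterns. Part (b) does not cover supervised methods that also use statistics of the inputs alone.

## 5 Proof Sketches

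Complete proofs appear in Appendices A–C.

### 5.1 Provable Guarantees of Neural Networks

**Overall Intuition.** With the dictionary in hand, one could repeatedly add to the subspace those patterns that correlate with the residual. The matrix $\sum_j\langle M_j,u\rangle^{p-2}M_jM_j^\top$ gives large weight to these patterns, and it is a polynomial in $u$. It therefore belongs to the convex class over which a layer is trained. SGD may find entirely different weights, but they will make at least as much progress.

**The Noise Stays Fresh.** The network chooses each new subspace before looking at $x''$ inside it. Two copies of the input therefore suffice for any depth. Write $x'=v+\xi'$ and $x''=v+\xi''$.

**Lemma 5.** *Fix the weights of the first $t$ layers. Put $r=Q_tv$ and $\nu=\xi'-\Pi_t\xi''$, so that layer $t+1$ receives $u=r+\nu$. Then:*

*(i) $\mathbb E\|\Pi_tx''-v\|^2=\mathbb E\|r\|^2+2\,\mathbb E\operatorname{tr}\Pi_t$.*

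*(ii) $\mathbb E\exp(\langle\theta,\nu\rangle^2/16)\le\sqrt2$ for every unit vector $\theta$.*

*(iii) The expected loss of layer $t+1$ with weights $W$ is $-\Gamma(W)$, where $\Gamma(W)=\mathbb E[r^\top Hr-\alpha\operatorname{tr}H_+]$.*

**Feature Emergence.** Since $\|r\|^2=\langle r,v\rangle$, a large residual must correlate strongly with the patterns of any good dictionary. This gives a direction of descent, whatever the earlier layers have learned.

**Lemma 6.** *Let $B>\mathrm{OPT}_q$ and $1\le\alpha\le2R^2/\epsilon$. In the setting of Lemma 5,*
$$\max_{\|W\|\le d}\Gamma(W)\ge\big(\mathbb E\|r\|^2-24\sqrt\alpha\,B-\epsilon\big)_+.$$

**Feature Improvement.** The random threshold gives $\mathbb E_{b_t}P_t=H_+/\Lambda$. Since $H_+\succeq H$, a low loss implies a real reduction of the residual. The stage with price $\alpha$ leaves residual energy $O(\sqrt\alpha B)$ and adds $O(B/\sqrt\alpha)$ dimensions. The added dimensions form a geometric series, which is why only a constant factor is lost.

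### 5.2 Lower Bounds

**Fixed Features.** Detecting a rare pattern requires Hermite components of logarithmic degree in its direction. For different directions these components are nearly orthogonal, so no small linear space approximates them all.

**Labels Alone.** We fix the sum of the relevant patterns and rotate the patterns around it. Label correlations reveal the sum but almost nothing about the rotation. The noise along the sum has size $\sigma\sqrt k$, which hides the parity of the count. The clean signals, however, satisfy $\langle M_j,v\rangle^2=\langle M_j,v\rangle$, and a learner can enforce these identities without identifying any $M_j$.

# Appendix

## A Complete Proofs for Provable Guarantees of Neural Networks

### A.1 Hyperparameters and Optimization

Set
$$Y_0=R+3\sqrt{pd},\qquad\rho=\frac{6R^2d^2Y_0^2}{\epsilon^2},\qquad\Lambda=d(1+\rho^{p-2}),$$
$$T_0=\lceil\Lambda R^2/\epsilon\rceil,\qquad J=\lceil\log_2(R^2/\epsilon)\rceil.$$
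Every layer then has $1\le\alpha\le2R^2/\epsilon$ and $\|H\|\le\Lambda$.

We use the standard SGD bound (Nemirovski et al., 2009). Consider a convex objective on the ball of radius $d$, with unbiased subgradients of second moment at most $G^2$. Starting from the center, $n$ projected steps of size $d/(G\sqrt n)$ give an average iterate with expected suboptimality at most $dG/\sqrt n$.

A subgradient of (3) is
$$\big(\alpha P_+-Q_{t-1}(x''x''^\top-2I)Q_{t-1}\big)\otimes\psi(u),$$
where $P_+$ projects onto the positive eigenspace of $H$. Its norm is at most $((\alpha+2)\sqrt d+\|x''\|^2)(1+\rho^{p-2})$. We can therefore take $G=(pdR/\epsilon)^{O(p)}$.

With $n=\lceil(dGT_0/\epsilon)^2\rceil$, each layer has expected suboptimality at most $\epsilon/T_0$, conditionally on the earlier layers. The depth is $T=(J+1)T_0$, and the total cost is $(pdR/\epsilon)^{O(p)}$.

### A.2 Proof of Lemma 5

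The vectors $\xi'=\zeta+g$ and $\xi''=\zeta-g$ are independent $\mathcal N(0,2I)$ vectors, independent of $v$. Let $\mathcal G_i$ be the $\sigma$-algebra generated by $v$, $\xi'$, all the thresholds, and $P_1\xi'',\dots,P_i\xi''$. Since $\Pi_ix''=\Pi_iv+\sum_{j\le i}P_j\xi''$, induction on (2) shows that $P_1,\dots,P_{i+1}$ are $\mathcal G_i$-measurable.

We claim that $Q_i\xi''\sim\mathcal N(0,2Q_i)$ conditionally on $\mathcal G_i$. This is clear for $i=0$. Suppose it holds for $i-1$. Given $\mathcal G_{i-1}$, the projectors $P_i$ and $Q_i$ are fixed, mutually orthogonal, and sum to $Q_{i-1}$. Hence $P_i\xi''$ and $Q_i\xi''$ are conditionally independent, with laws $\mathcal N(0,2P_i)$ and $\mathcal N(0,2Q_i)$. Conditioning further on $P_i\xi''$ proves the claim.

**(i)** The decomposition $\Pi_tx''-v=-r+\sum_{i\le t}P_i\xi''$ is orthogonal, and $\mathbb E\|P_i\xi''\|^2=2\,\mathbb E\operatorname{tr}P_i$.

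**(ii)** For real $s$, the conditional laws above show that
$$\exp\big(-s\langle\theta,\Pi_i\xi''\rangle-s^2\theta^\top\Pi_i\theta\big)$$
is a martingale in $i$, starting at one. As $\theta^\top\Pi_t\theta\le1$, we get $\mathbb E[e^{-s\langle\theta,\Pi_t\xi''\rangle}\mid\mathcal G_0]\le e^{s^2}$. Since $\xi'$ is $\mathcal G_0$-measurable, $\mathbb Ee^{s\langle\theta,\nu\rangle}\le e^{2s^2}$. Substitute $s=Z/\sqrt8$ for an independent standard normal $Z$ and average:
$$\mathbb Ee^{\langle\theta,\nu\rangle^2/16}\le\mathbb Ee^{Z^2/4}=\sqrt2.$$

**(iii)** The matrix $H$ of layer $t+1$ is $\mathcal G_t$-measurable and equals $Q_tHQ_t$. By the claim, $\mathbb E[Q_t(x''x''^\top-2I)Q_t\mid\mathcal G_t]=rr^\top$. Substituting in (3) finishes the proof. ∎

### A.3 Proof of Lemma 6

Write $\mathcal E=\mathbb E\|r\|^2$ and $B_\alpha=\sqrt\alpha B$. If $\mathcal E<24B_\alpha$, take $W=0$. Assume from now on that $\mathcal E\ge24B_\alpha$.

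Choose $(M,\phi,\lambda_0)$ with value at most $B$ in (1), and put $\lambda=\sqrt\alpha\,\lambda_0$. We have $\alpha^{1-q/2}\le\sqrt\alpha$, and $\lambda^2e^{-\lambda^2/16}$ is decreasing for $\lambda^2\ge16$. Thus $(M,\phi,\lambda)$ has value at most $B_\alpha$. Also $\lambda^2\ge\max(\alpha,8p)$.

**Step 1: the residual correlates with the patterns.** Since $r$ is an orthogonal projection of $v$, the Cauchy–Schwarz and Hölder inequalities give
$$\mathcal E=\mathbb E\langle r,v-M\phi\rangle+\mathbb E\langle M^\top r,\phi\rangle\le\sqrt{\mathcal EB_\alpha}+\big(\mathbb E\|M^\top r\|_p^p\big)^{1/p}\big(\mathbb E\|\phi\|_q^q\big)^{1/q}.$$
The first term is at most $\mathcal E/2$. Raising the bound on the second term of (1) to the power $p-1=p/q$ gives
$$\kappa\lambda^{p-2}\big(\mathbb E\|\phi\|_q^q\big)^{p-1}\le B_\alpha^{p-1}.$$
Therefore, using $\mathcal E/(4B_\alpha)\ge6$ and $p\ge4$,
$$2^{-p}\,\mathbb E\|M^\top r\|_p^p\ge\kappa\lambda^{p-2}\,\frac{\mathcal E}4\Big(\frac{\mathcal E}{4B_\alpha}\Big)^{p-1}\ge6\kappa(3\lambda)^{p-2}\mathcal E.\tag{4}$$

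**Step 2: a scalar inequality.** Let $h(z)=z^{p-2}-(3\lambda)^{p-2}$. For all real $a,b$,
$$a^2h(a+b)-\alpha h(a+b)_+\ge3(a/2)^p-2(3\lambda)^{p-2}a^2-2\cdot3^{p-2}b^p\,\mathbb 1[|b|>\lambda].\tag{5}$$
There are three cases.

- Suppose $|a|>2\max(\lambda,|b|)$. Then $|a+b|\ge|a|/2$ and $\alpha\le a^2/4$. The left side is at least $\frac34a^2(a/2)^{p-2}-(3\lambda)^{p-2}a^2$, and the first of these terms equals $3(a/2)^p$.
- Suppose $|b|\le\lambda$ and $|a|\le2\lambda$. Then $h(a+b)\le0$, so the left side is at least $-(3\lambda)^{p-2}a^2$. Also $3(a/2)^p\le(3\lambda)^{p-2}a^2$.
- Suppose $|b|>\lambda$ and $|a|\le2|b|$. Then $\alpha\le b^2$, so the left side is at least $-(3\lambda)^{p-2}a^2-3^{p-2}b^p$. Also $3(a/2)^p\le3^{p-2}b^p$.

For $|b|>\lambda$, the condition $\lambda^2\ge8p$ gives
$$(b/\lambda)^p\le\exp\big(\tfrac p2(b^2/\lambda^2-1)\big)\le\exp\big((b^2-\lambda^2)/16\big).$$
So by Lemma 5(ii), each $\nu_j=\langle M_j,\nu\rangle$ satisfies
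$$\mathbb E\big[\nu_j^p\,\mathbb 1[|\nu_j|>\lambda]\big]\le\sqrt2\,\lambda^pe^{-\lambda^2/16}.\tag{6}$$

**Step 3: good weights.** Put $L=\kappa(3\lambda)^{p-2}$, and define
$$W^*(c,X)=\frac1{2L}\sum_j\Big(\langle M_j^{\otimes(p-2)},X\rangle-(3\lambda)^{p-2}c\Big)M_jM_j^\top.$$
By the triangle inequality, $\|W^*\|\le D(1+(3\lambda)^{p-2})/(2L)\le D/\kappa\le d$.

First ignore the cutoff $\|u\|\le\rho$. The resulting matrix is
$$\tilde H=\frac1{2L}\,Q_t\Big(\sum_jh(\langle M_j,u\rangle)M_jM_j^\top\Big)Q_t.$$
Replacing $h$ by $h_+$ gives a positive semidefinite matrix that dominates $\tilde H$. Hence $2L\operatorname{tr}\tilde H_+\le\sum_jh(\langle M_j,u\rangle)_+$. Since $Q_tr=r$, we also have $2L\,r^\top\tilde Hr=\sum_j\langle M_j,r\rangle^2h(\langle M_j,u\rangle)$.

Apply (5) with $a=\langle M_j,r\rangle$ and $b=\nu_j$, and sum over $j$. Using (4), (6), $\|M^\top r\|^2\le\kappa\|r\|^2$ and $D\le\kappa d$, we obtain
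$$2L\,\mathbb E[r^\top\tilde Hr-\alpha\operatorname{tr}\tilde H_+]\ge L\big(18\mathcal E-2\mathcal E-2\sqrt2\,d\lambda^2e^{-\lambda^2/16}\big)\ge2L\mathcal E.$$
The last step uses $d\lambda^2e^{-\lambda^2/16}\le B_\alpha\le\mathcal E$.

**Step 4: the cutoff.** Let $Y=R+\|\xi'\|+\|\xi''\|$, so that $Y\ge\max(1,\|u\|)$. Gaussian moment bounds give $\mathbb EY^{2p}\le Y_0^{2p}$. Moreover,
$$|r^\top\tilde Hr-\alpha\operatorname{tr}\tilde H_+|\le(R^2+\alpha\sqrt d)\,d\,(1+Y^{p-2})\le\frac{6R^2d^2}\epsilon\,Y^{p-2}.$$
Since $\rho\ge Y_0^2$, we have $\mathbb E[Y^{p-2}\mathbb 1[Y>\rho]]\le Y_0^{2p}/\rho^{p+2}\le Y_0^2/\rho$. The cutoff therefore changes the expectation by at most $\epsilon$. Thus $\Gamma(W^*)\ge\mathcal E-\epsilon$. ∎

### A.4 Proof of Theorem 1

Fix $B>\mathrm{OPT}_q$. Let $\mathcal E_t=\mathbb E\|Q_tv\|^2$ and $\mathcal D_t=\mathbb E\operatorname{tr}\Pi_t$, now averaging over training as well. The sequence $\mathcal E_t$ is nonincreasing and $\mathcal D_t$ is nondecreasing.

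At layer $t$, with $r=Q_{t-1}v$, the residual energy falls by $r^\top P_tr$. The threshold $b_t$ is independent of $(r,H)$, and $\|H\|\le\Lambda$, so $\mathbb E_{b_t}P_t=H_+/\Lambda$. Now use $H_+\succeq H$, Lemma 5(iii), the SGD bound, Lemma 6 and Jensen's inequality:
$$\mathcal E_{t-1}-\mathcal E_t-\alpha(\mathcal D_t-\mathcal D_{t-1})\ge\frac{\mathbb E\,\Gamma(W_t)}\Lambda\ge\frac{(\mathcal E_{t-1}-24\sqrt\alpha B-\epsilon)_+-\epsilon/T_0}\Lambda.$$

Let $A_i$ be the value of $\mathcal E_t$ at the end of stage $i$, and let $A_{J+1}=\mathcal E_0\le R^2$. Let $\Delta_i$ be the increase of $\mathcal D_t$ during stage $i$. Summing over that stage gives
$$A_{i+1}+\epsilon\ \ge\ 2^i\Delta_i+\frac{T_0}\Lambda\big(A_i-24\cdot2^{i/2}B-\epsilon\big)_+.$$
Both terms on the right are nonnegative. The left side is at most $2R^2$, and $T_0/\Lambda\ge R^2/\epsilon$. Hence, for $0\le i\le J$,
$$A_i\le24\cdot2^{i/2}B+3\epsilon,\qquad\Delta_i\le2^{-i}(A_{i+1}+\epsilon).$$
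In particular, $\Delta_J\le2^{-J}\cdot2R^2\le2\epsilon$. It follows that
$$\mathcal D_T\le2\epsilon+\sum_{i\ge0}2^{-i}\big(24\cdot2^{(i+1)/2}B+4\epsilon\big)\le116B+10\epsilon.$$
By Lemma 5(i), the error is $A_0+2\mathcal D_T\le256B+23\epsilon$. The algorithm does not depend on $B$, so we may let $B$ decrease to $\mathrm{OPT}_q$. ∎

### A.5 Proof of Corollary 2

**(a)** Choose the smallest even $p\ge4$ with $q\le q_0$, and put $\lambda^2=8p+32\ln(1/\eta)$. For $c=M^\top v$, take $\phi_j=c_j\mathbb 1[|c_j|>\lambda]$. Coordinate $j$ contributes at most $\lambda^{2-q_0}\mathbb E|c_j|^{q_0}$ to the first two terms of (1). The third term is at most $d\lambda^2\eta^2=O_{q_0}(d\eta)$.

**(b)** Put $\lambda^2=8p+32\ln(d/s)$. The first term of (1) vanishes. The second equals $a^2s\,(\kappa^{1/(p-2)}\lambda/a)^{2-q}$, where $2-q\ge2/3$. The third is at most $\lambda^2s$. For large $C$, their sum is at most $0.01\,a^2s/256$.

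**(c)** Take an even $p$ that is a sufficiently large constant multiple of $\ln(2dDR/\epsilon)$, up to rounding, and put $\lambda^2=8p$. The third term of (1) is then at most $\epsilon$. We may assume $\|\phi\|_1\le R^2$, since replacing a larger code by zero lowers the objective in (c). Then
$$\kappa^{q-1}\lambda^{2-q}\|\phi\|_q^q\le(DR^2)^{1/(p-1)}\lambda\|\phi\|_1\le2\lambda\|\phi\|_1.\qquad∎$$

## B Lower Bound for Linear Models on Fixed Features

**Proof of Theorem 3.** Draw $M$ uniformly among matrices with orthonormal columns, and put $\pi=d^{-1/4}$. The error is at least $\sum_j\mathbb E(\langle M_j,W\Phi(x)\rangle-\phi_j)^2$, and $\mathbb E\|v\|^2=D\pi a^2$. It suffices to show, for each $j$, that the least error in predicting $\phi_j$ from the span of the features is at least $(1-8d^{-1/8})\pi a^2$ on average over $M$.

Condition on the other columns. Then $\theta=M_j$ is uniform on the unit sphere of their orthogonal complement $V$, and $\dim V\ge d/2$. Let $P_0$ be the law of $x$ given $\phi_j=0$. This law does not depend on $\theta$, and its marginal on $V$ is standard Gaussian. The law of $x$ given $\phi_j=a$ has density
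$$E_\theta(x)=e^{a\langle\theta,x\rangle-a^2/2}=\sum_{l\ge0}\frac{a^l}{l!}\mathrm{He}_l(\langle\theta,x\rangle)$$
with respect to $P_0$, where $\mathrm{He}_l$ is the $l$-th Hermite polynomial.

Let $\mathcal S$ be the intersection of the span of the features with $L^2(P_0)$. It has dimension at most $N$ and contains every predictor in the span with finite error. Take inner products in $L^2(P_0)$. For $f\in\mathcal S$,
$$\mathbb E(f-\phi_j)^2\ge\pi a^2-2\pi a\langle f,E_\theta\rangle+(1-\pi)\|f\|^2\ge\pi a^2\Big(1-\frac\pi{1-\pi}\|\mathrm{Proj}_{\mathcal S}E_\theta\|^2\Big).\tag{7}$$

Split $E_\theta$ into its terms of degree at most $L=\lceil4c\ln d\rceil$ and the remainder $F_\theta$. For $c$ small in terms of $K$ and $d$ large, we have $L\le a^2$, and the first part has squared norm
$$\sum_{l\le L}\frac{a^{2l}}{l!}\le\Big(\frac{ea^2}L\Big)^L\le d^{1/8}.$$

For an independent copy $\theta'$ of $\theta$,
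$$\langle F_\theta,F_{\theta'}\rangle=\sum_{l>L}\frac{a^{2l}}{l!}\langle\theta,\theta'\rangle^l,\qquad\mathbb E\langle\theta,\theta'\rangle^{2l}\le\frac{(2l-1)!!}{(d/2)^l}\le l!\Big(\frac4d\Big)^l.$$
The operator norm of $\mathbb E_\theta[F_\theta\otimes F_\theta]$ is at most its Hilbert–Schmidt norm. So, by Minkowski's inequality, every $f$ of unit norm satisfies
$$\mathbb E_\theta\langle f,F_\theta\rangle^2\le\big(\mathbb E\langle F_\theta,F_{\theta'}\rangle^2\big)^{1/2}\le\sum_{l>L}\Big(\frac{2a^2}{\sqrt d}\Big)^l\le d^{-L/4}\le\frac1N.$$
Summing over an orthonormal basis of $\mathcal S$ gives $\mathbb E_\theta\|\mathrm{Proj}_{\mathcal S}F_\theta\|^2\le1$. Hence $\mathbb E_\theta\|\mathrm{Proj}_{\mathcal S}E_\theta\|^2\le2d^{1/8}+2\le4d^{1/8}$. Substituting in (7), with $\pi\le1/2$, proves the theorem. ∎

## C Learning from Inputs versus Learning from Labels Alone

### C.1 Proof of Theorem 4(a)

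Let $v=M\phi$, so that $\|v\|^2\le d$, and write $Z(v)=(1,v)(1,v)^\top$. Identify a quadratic polynomial $F$ on $\mathbb R^d$ with the symmetric matrix for which $F(z)=\langle F,Z(z)\rangle$.

**Training on inputs.** Let $S=(d+1)^{-2}\,\mathbb E[Z(v)\otimes Z(v)]$. This is an operator on symmetric matrices, and $0\preceq S\preceq I$. Gradient descent on $\frac12\mathbb E\|WZ(v)\|^2$, started at $W=I$ with step size $(d+1)^{-2}$, reaches $W_0=(I-S)^m$ after $m$ steps. This operator has two properties:

- If $F(v)=0$ almost surely, then $SF=0$, so $W_0F=F$.
- $\mathbb E\|W_0Z(v)\|^2=(d+1)^2\operatorname{tr}\big(S(I-S)^{2m}\big)\le(d+1)^4/m$.

The entries of $S$ are given by moments of $v$ of degree at most four. They have unbiased estimates from $x$ with polynomial variance, since
$$\mathbb E\Big[\prod_i\sigma^{l_i}\mathrm{He}_{l_i}(x_i/\sigma)\ \Big|\ v\Big]=\prod_iv_i^{l_i}.$$
The learner uses the resulting estimate $\hat S$ and obtains $W=(I-\hat S)^m$. We have $\|W-W_0\|_{\rm op}\le(1+\|\hat S-S\|_{\rm op})^m-1$. Thus $\mathrm{poly}(d,m,1/\delta)$ inputs ensure $\|W-W_0\|_{\rm op}\le\delta$ with probability at least $1-\delta$.

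**The feature map.** Let $N_x(z)=\|z-x\|^2$. On input $x$, solve the convex problem
$$\min\ \langle N_x,Z\rangle+d\|WZ\|\quad\text{subject to}\quad Z\succeq0,\ Z_{00}=1,\ \operatorname{tr}Z\le d+1\tag{8}$$
to additive accuracy $\delta$, which takes polynomial time. Output $\Psi(x)=(Z_{10},\dots,Z_{d0})$. Feasibility implies $Z\succeq Z(\Psi(x))$, and so $\|\Psi(x)\|^2\le d$.

Complete the columns of $M$ to an orthonormal basis, and let subscripts denote coordinates in this basis. With probability at least $1-de^{-1/(32\sigma^2)}$, we have $|\sigma\zeta_j|\le1/4$ for all $j$. Assume this event. For $j\le D$ put $s_j=2\phi_j-1$, so that
$$z_j-v_j=s_j(z_j^2-z_j)-s_j(z_j-v_j)^2.$$
Substitute this in $N_x(z)-N_x(v)=\|z-v\|^2-2\sigma\langle\zeta,z-v\rangle$. For all $z$ we get
$$N_x(z)-N_x(v)+F(z)-\tfrac12\|z-v\|^2\ge0,$$
where
$$F(z)=2\sigma\sum_{j\le D}\zeta_js_j(z_j^2-z_j)+2\sigma\sum_{j>D}\zeta_jz_j.$$
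The polynomial $F$ vanishes on every possible signal, and $\|F\|\le d$.

A nonnegative quadratic polynomial has a positive semidefinite matrix. Pairing the last inequality with the computed $Z$ therefore gives
$$\tfrac12\|\Psi(x)-v\|^2\le\langle N_x,Z\rangle-N_x(v)+\langle F,Z\rangle.$$
Here $\langle F,Z\rangle=\langle F,W_0Z\rangle\le d\|WZ\|+d(d+1)\delta$. Since $Z(v)$ is feasible in (8), near-optimality of $Z$ yields
$$\tfrac12\|\Psi(x)-v\|^2\le d\|W_0Z(v)\|+2d(d+1)\delta+\delta.$$

When either good event fails, $\|\Psi(x)-v\|^2\le4d$. Consequently, for any fixed constant $C'$, polynomial choices of $m$ and $1/\delta$ and a small enough $c$ give
$$\mathbb E\|\Psi(x)-v\|^2\le\epsilon_0^2,\qquad\epsilon_0=(\gamma\epsilon/d)^{C'}.$$
Here we used $\gamma\le1/2$, which follows from $\mathbb Ey=0$.

**The classifier.** The assumptions give $\mathbb E[yv]=\gamma w$ for $w=\sum_{j\in A}M_j$. Let $\hat w$ be the average of $y\Psi(x)/\gamma$ over $n$ labeled examples. Then $\mathbb E\|\hat w-w\|\le(\epsilon_0+\sqrt{d/n})/\gamma$, and
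$$\Big|\langle\hat w,\Psi(x)\rangle-\sum_{j\in A}\phi_j\Big|\le\sqrt d\,\big(\|\hat w-w\|+\|\Psi(x)-v\|\big).$$
Round $\langle\hat w,\Psi(x)\rangle$ to the nearest element of $\{0,\dots,d\}$. By Markov's inequality, for large $C'$ and polynomial $n$, the result equals the true count except with probability $\epsilon/2$.

Finally, label each rounded value by majority vote on $n$ further examples. This is empirical risk minimization over $2^{d+1}$ tables, so its expected excess error is $O(\sqrt{d/n})\le\epsilon/2$. ∎

### C.2 Proof of Theorem 4(b) and (c)

**The distributions.** Take $D=k$, $A=[k]$ and $z=2\phi-\mathbf 1$. With probability $1/2$, let $z$ be uniform on $\{\pm1\}^k$. Otherwise let $z=\pm\mathbf 1$ with equal probabilities, as in Daniely & Malach (2020). Set $y=\chi(z)=\prod_jz_j$. Then $\mathbb Ey=0$ and $\mathbb E[y\phi_j]=1/4$.

Use dictionaries $M=e_1\mathbf 1^\top/\sqrt k+U$, where $U\mathbf 1=0$ and $U$ maps $\mathbf 1^\perp$ isometrically into $e_1^\perp$. They have orthonormal columns and satisfy $M\mathbf 1=\sqrt k\,e_1$. After the fixed change of variables $x\mapsto2x-\sqrt k\,e_1$, we may assume
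$$x=Mz+\varsigma\zeta,\qquad\varsigma=2\sigma\le1.$$

There is a set $\mathcal U$ of $N=\lceil e^{2k/\varsigma^2}\rceil$ such matrices with $\|U^\top U'\|_{\rm op}\le\varsigma^4/8$ for all distinct pairs. Indeed, draw them independently and uniformly. For fixed unit vectors $a,b\perp\mathbf 1$,
$$\Pr\big[|\langle Ua,U'b\rangle|>\varsigma^4/16\big]\le2e^{-(d-1)\varsigma^8/512}.$$
The operator norm is at most twice the maximum over two $1/4$-nets, each of size at most $9^k$. A union bound over the nets and pairs succeeds when $d\ge Ck/\sigma^{10}$.

Write $\mu_U(f)=\mathbb E[\chi(z)f(Mz+\varsigma\zeta)]$ for uniform $z$. Then $\mathbb E[yf(x)]$ equals $\mu_U(f)/2$ plus a term that does not depend on $U$.

**Lemma 7.** *If $|f|\le1$, then $\frac1N\sum_{U\in\mathcal U}\mu_U(f)^2\le\beta$.*

*Proof.* As a reference measure, take Lebesgue measure in $x_1$ and $\mathcal N(0,\varsigma^2I)$ in the other coordinates. Let $m_U$ be the density of the signed measure $\mu_U$. Gaussian integration in the other coordinates and Plancherel's identity in $x_1$ give
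$$\langle m_U,m_{U'}\rangle=\frac1{2\pi}\int e^{-\varsigma^2\omega^2}\,\mathcal I(\omega/\sqrt k)\,d\omega,$$
where
$$\mathcal I(\theta)=\mathbb E_{z,z'}\Big[\chi(z)\chi(z')\exp\big(i\theta\,\mathbf 1^\top(z-z')+z^\top U^\top U'z'/\varsigma^2\big)\Big].$$
For $U=U'$, this gives $\|m_U\|^2\le e^{k/\varsigma^2}/\varsigma$.

For $U\ne U'$, the vector $b=U^\top U'z'/\varsigma^2$ satisfies $\|b\|_1\le\varsigma^2k/8$. Hence $|\mathcal I(\theta)|\le e^{\varsigma^2k/8}$ for all $\theta$. For small $\theta$ there is a better bound. Given $z'$, averaging over $z$ produces the factor $\prod_j\sinh(b_j+i\theta)$, and $|\sinh(b_j+i\theta)|\le(|b_j|+|\theta|)e^{|b_j|}$. By the AM–GM inequality,
$$|\mathcal I(\theta)|\le(5/8)^ke^{k/8}\le e^{-k/8}\qquad\text{for }|\theta|\le1/2.$$
The region $|\omega|>\sqrt k/2$ carries at most an $e^{-\varsigma^2k/4}$ fraction of $\int e^{-\varsigma^2\omega^2}d\omega=\sqrt\pi/\varsigma$. Combining the two regions gives $|\langle m_U,m_{U'}\rangle|\le e^{-\varsigma^2k/8}/\varsigma$.

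The Gram matrix of the $m_U$ therefore has operator norm at most $2Ne^{-\varsigma^2k/8}/\varsigma$. The function $f\,\mathbb 1[|x_1|\le2\sqrt k]$ has squared norm at most $4\sqrt k$. This truncation changes each $\mu_U(f)$ by at most $\Pr[|\zeta_1|>\sqrt k]\le e^{-k/2}$. Thus
$$\frac1N\sum_U\mu_U(f)^2\le\frac{16\sqrt k}\varsigma e^{-\varsigma^2k/8}+2e^{-k}\le\frac{18\sqrt k}\varsigma e^{-\varsigma^2k/8}=\beta.\qquad∎$$

**Proof of (b).** Fix the learner's randomness, and answer each query with the term that does not depend on $U$. This determines all queries and the output classifier $h$.

By Lemma 7 and Markov's inequality, a given answer is invalid for at most a $\beta/(4\tau^2)$ fraction of $\mathcal U$. So all answers are valid for at least three quarters of $\mathcal U$. Likewise, $|\mu_U(h)|>1/5$ for at most a $25\beta\le1/4$ fraction.

For at least half of $\mathcal U$, the answers are therefore valid and the error is at least $(1-\mu_U(h))/4\ge1/5$. Averaging over the learner's randomness gives one $U$ for which this happens with probability at least $1/2$. ∎

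**Proof of (c).** Fix any $U$. Consider a neuron $f(x)=h(\langle w,x\rangle)$, where $|h|\le1$ and, without loss of generality, $\|w\|=1$. The image of $\mu_U$ under $x\mapsto\langle w,x\rangle$ has Fourier transform
$$e^{-\varsigma^2\omega^2/2}\prod_j\big(i\sin(\omega\langle w,M_j\rangle)\big).$$
By the AM–GM inequality, its squared modulus is at most $e^{-\varsigma^2\omega^2}\min\{1,(\omega^2/k)^k\}$. Split the integral at $|\omega|=\sqrt k/2$. Plancherel's identity then bounds the squared $L^2$ norm of the image's density by $e^{-\varsigma^2k/4}/\varsigma$.

Since $|\langle w,Mz\rangle|\le\sqrt k$, the truncation used in Lemma 7 applies and gives $\mu_U(f)^2\le\beta$. The hinge loss of a prediction $\hat y$ is nonnegative and at least $1-y\hat y$. The uniform half of the distribution therefore contributes at least $(1-\|a\|_1\sqrt\beta)/2$ to the loss of the network. ∎
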